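\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\st}{\mid}

\begin{document}

\title{Improper posteriors need only a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2017 Taraldsen, Tufto, and Lindqvist stated that a $\sigma$-finite measure has a $\sigma$-finite conditional law given any statistic, and that this law is unique up to a positive factor. In 2018 they shortened the construction by using a dominating measure.

We give a short proof of the whole statement. It keeps the dominating measure, but it needs no version of the Radon-Nikodym theorem, no preliminary family of conditional probabilities, and no gluing. Existence comes from the Riesz theorem for Hilbert spaces. Uniqueness and $\sigma$-finiteness both come from the first set in an exhaustion that has positive mass given the data.

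\medskip
\noindent{\it Keywords:} {\bf improper posterior; Rényi space; conditional law; strong random measure; pseudo-image}
\end{abstract}

\tableofcontents

\section{Introduction}

The usual definition of a posterior law requires the marginal law of the data to be $\sigma$-finite \citep{TL16}. With an improper prior this can fail in very ordinary models.

Suppose, for instance, that $t$ is a single observation from a normal law with mean $m$ and standard deviation $s$, and that the prior is $dm\,ds/s$. Prior times likelihood is proportional to $s^{-2}\exp(-(t-m)^2/2s^2)$, and the integral of this over $(m,s)$ is infinite for every $t$. Ratios of masses still make sense, and in the theory of \citet{Renyi70} such ratios are all that a law has to provide.

\citet[Theorem~1]{TTL17} turn this into a general existence and uniqueness theorem. They construct conditional probabilities on each set of finite measure and glue them together as in the structure theorem of Rényi. The gluing calls for a consistency argument, and several verifications are omitted.

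The simplest earlier argument known to us is that of \citet[Section~3]{TTL18}, repeated by \citet{T19}. It defines the conditional law as a density with respect to a measure that has the same null sets as the law of the data. This is a pseudo-image in the sense of \citet{Bourbaki}. The Radon-Nikodym theorem is used three times, once for a measure that need not be $\sigma$-finite. Uniqueness is obtained among the laws that arise from pseudo-images, and $\sigma$-finiteness as defined in 2017 is not verified. Related disintegration theorems give conditional measures with a single exceptional null set, but need regularity assumptions on the spaces \citep{CP97,Kallenberg17}.

The aim here is to prove all of the 2017 theorem with fewer tools. We borrow the pseudo-image and choose it so that only bounded densities have to be constructed. The defining equation then becomes an equality of two ratios, and all of its solutions can be read off at once. The proof is given next, and Section~\ref{sFinal} compares it with the earlier ones.

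\section{Existence and uniqueness of the conditional law}
\label{sTheory}

The definitions are those of \citet{TTL17}. The few textbook facts that we use are stated in Appendix~\ref{sApp}.

Let $(\bX,\cF,\mu)$ be a measure space, let $(\bT,\cG)$ be a measurable space, and let $T:\bX\to\bT$ be measurable. Intersections are written as products. Put
\[
\mu_T(C)=\mu(T\in C),\qquad \mu_T(C\st A)=\mu(A[T\in C])
\]
for $A\in\cF$ and $C\in\cG$. Neither measure is normalized. The phrase \emph{almost all $t$} refers to $\mu_T$.

A \emph{strong random measure} $\rho$ assigns to each $A\in\cF$ a measurable function $t\mapsto\rho^t(A)\in[0,\infty]$, in such a way that $\rho^t(\emptyset)=0$ and $\rho^t(\bigcup_n A_n)=\sum_n\rho^t(A_n)$ for almost all $t$ when the $A_n$ are disjoint. The exceptional set may depend on the sequence. It is \emph{$\sigma$-finite} if $\bX$ is covered by measurable sets $B_1,B_2,\ldots$ with $0<\rho^t(B_n)<\infty$ for every $n$ and almost all $t$.

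A strong random measure $\rho$ is a \emph{conditional law} of $\mu$ given $T=t$ if
\begin{equation}
\label{eqDef}
\mu_T(C\st AB)=\int_C\frac{\rho^t(AB)}{\rho^t(B)}\,\mu_T(dt\st B)
\end{equation}
whenever $A,B\in\cF$, $C\in\cG$, and $0<\mu(B)<\infty$. The quotient must be defined, so it is understood that $0<\rho^t(B)<\infty$ outside a null set of $\mu_T(\cdot\st B)$. Sets with $\mu(B)=0$ may be included, since they impose no condition.

\begin{theo}[\citealp{TTL17}]
\label{theo1}
Let $\mu$ be $\sigma$-finite and let $T$ be measurable. Then $\mu$ has a $\sigma$-finite conditional law $\mu^t$ given $T=t$. A strong random measure $\rho$ is a conditional law if and only if there is a measurable $c:\bT\to(0,\infty)$ such that, for each $A\in\cF$, $\rho^t(A)=c(t)\mu^t(A)$ for almost all $t$.
\end{theo}

\begin{proof}
\emph{Existence.} Take $F_n\uparrow\bX$ with $\mu(F_n)<\infty$, and put $a_n=2^n(1+\mu(F_n))$. The measure $\nu=\sum_n\mu_T(\cdot\st F_n)/a_n$ is finite and has the same null sets as $\mu_T$.

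Fix $A\in\cF$. Since $\mu_T(\cdot\st AF_n)\le a_n\nu$, integration with respect to $\mu_T(\cdot\st AF_n)$ is a bounded linear functional on $L^2(\nu)$, and so it is the inner product with some $f_n$. Testing on indicators gives $\mu_T(dt\st AF_n)=f_n(t)\nu(dt)$ and $0\le f_1\le f_2\le\cdots$ almost everywhere. The limit $\mu^t(A)=\lim_n f_n(t)$ satisfies
\begin{equation}
\label{eqDens}
\mu_T(dt\st A)=\mu^t(A)\,\nu(dt).
\end{equation}
The left side vanishes for $A=\emptyset$ and is countably additive in $A$. Densities are unique, so $\mu^t$ is a strong random measure.

If $\mu(B)<\infty$, then $\mu^t(AB)\le\mu^t(B)<\infty$ for almost all $t$. Inserting (\ref{eqDens}) on both sides of (\ref{eqDef}) therefore shows that $\rho$ is a conditional law exactly when, for all $A$ and all such $B$,
\begin{equation}
\label{eqRatio}
\frac{\rho^t(AB)}{\rho^t(B)}=\frac{\mu^t(AB)}{\mu^t(B)}
\qquad\text{for almost all $t$ with $\mu^t(B)>0$},
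\end{equation}
with $0<\rho^t(B)<\infty$ for these $t$. This holds for $\rho^t=\mu^t$ and for every multiple $c(t)\mu^t$ with $0<c<\infty$.

\emph{Uniqueness.} Let $N(t)$ be the first $n$ with $\mu^t(F_n)>0$. The set $Z$ where there is no such $n$ is null, since (\ref{eqDens}) gives $\mu_T(Z\st F_n)=0$ for all $n$. Put $N=1$ on $Z$. For a conditional law $\rho$, the measurable function
\[
c(t)=\rho^t(F_{N(t)})\big/\mu^t(F_{N(t)})
\]
has values in $(0,\infty)$ outside a null set, on which we put $c=1$. For $n\ge k$, divide (\ref{eqRatio}) for the pair $(A,F_n)$ by (\ref{eqRatio}) for the pair $(F_k,F_n)$. The result is $\rho^t(AF_n)=c(t)\mu^t(AF_n)$ for almost all $t$ with $N(t)=k$. Let $n\to\infty$. Since $k$ is arbitrary, $\rho^t(A)=c(t)\mu^t(A)$ for almost all $t$.

\emph{$\sigma$-finiteness.} The sets $B_n=\bigcup_k F_{k+n}[N(T)=k]$ cover $\bX$, since $B_n\supset F_n$. Within the event $[N(T)=k]$ the sets $B_n$ and $F_{k+n}$ coincide, so (\ref{eqDens}) gives $\mu^t(B_n)=\mu^t(F_{N(t)+n})\in(0,\infty)$ for almost all $t$.
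\end{proof}

The competitor $\rho$ was not assumed to be $\sigma$-finite, so every conditional law has this property. If $\mu_T$ is $\sigma$-finite, then (\ref{eqDens}) gives $0<\mu^t(\bX)<\infty$ for almost all $t$, and $c(t)=1/\mu^t(\bX)$ gives the usual normalized conditional law.

The same construction gives the conditional expectation of a measurable $g:\bX\to[0,\infty]$. Replace the indicator of $AF_n$ by $\min(g,n)1_{F_n}$ and the bound $a_n$ by $na_n$. Conditioning on a $\sigma$-field $\cG\subset\cF$ is the case where $T$ is the identity map onto $(\bX,\cG)$.

\section{Examples}

\subsection{Densities}

Let $\mu(dt,d\theta)=f(t,\theta)\,\alpha(dt)\,\beta(d\theta)$ be the joint law of data and parameter, with $f$ finite and with $\alpha$ and $\beta$ $\sigma$-finite. Let $T$ be the first coordinate, and put
\[
\rho^t(A)=\int 1_A(t,\theta)f(t,\theta)\,\beta(d\theta).
\]
Tonelli's theorem gives $\mu_T(dt\st A)=\rho^t(A)\alpha(dt)$, and (\ref{eqDef}) follows by cancellation. By Theorem~\ref{theo1}, prior times likelihood is then the only posterior, up to a factor depending on the data. This covers the normal example in the Introduction.

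\subsection{Counting measure}
\label{sCount}

The dependence of $N$ on $t$ cannot be avoided. Let $\mu$ be counting measure on $\mathbb{N}\times\mathbb{N}$ and let $T(i,j)=i$. The conditional law is a multiple of counting measure on $\{t\}\times\mathbb{N}$. A set $B$ with $\mu(B)<\infty$ is finite, so $\mu^t(B)=0$ for all but finitely many $t$.

Hence no set of finite measure can serve as one of the sets $B_n$ in the definition of $\sigma$-finiteness. Nor can such a set be given conditional mass one for almost all $t$. This is the normalization used by \citet{TTL17}, and their construction divides by zero in this example. In the proof above, the choice $F_n=\{1,\ldots,n\}^2$ gives $N(t)=t$ and $B_n=\{(i,j)\st j\le i+n\}$. This is an infinite set whose sections are finite and nonempty.

\subsection{Two finite measures}
\label{sTwo}

Let $\alpha\le\beta$ be finite measures on $\bT$. Let $\bX$ consist of two copies of $\bT$, carrying $\alpha$ and $\beta-\alpha$, and let $T$ be the projection. Equation~(\ref{eqDef}), with $B=\bX$ and with $A$ the first copy, says that $\alpha$ has a density with respect to $\beta$. This is the only consequence of the Riesz theorem used in Section~\ref{sTheory}. Any proof of Theorem~\ref{theo1} must therefore contain or cite at least as much.

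\section{Final remarks}
\label{sFinal}

The 2018 argument uses the Radon-Nikodym theorem for three purposes, and each use has been removed.
\begin{enumerate}
\item It constructs a conditional probability for every $B$ of finite positive measure, and a calculation then connects this family with $\mu^t$. Here the family is never constructed separately. It is the right side of (\ref{eqRatio}).
\item It constructs a possibly infinite density of $\mu_T(\cdot\st A)$ from absolute continuity. Here the inequality $\mu_T(\cdot\st AF_n)\le a_n\nu$ reduces this to the Riesz theorem and a monotone limit.
\item It compares two pseudo-images. Here only one is used, and a division in (\ref{eqRatio}) gives uniqueness among all solutions of (\ref{eqDef}).
\end{enumerate}
The index $N(t)$ used in the last step also gives $\sigma$-finiteness, which by Section~\ref{sCount} does not follow by reusing an exhaustion of $\mu$. The consistency argument of the 2017 proof is not needed either.

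Several ingredients are borrowed. Equation~(\ref{eqDens}) is the definition used by \citet{TTL18}, and \citet{T19} traces it to \citet{Bourbaki}. A reader who grants the extended Radon-Nikodym theorem and only wants some solution of (\ref{eqDef}) will find their route equally direct. The gain claimed here is a complete proof from weaker tools. Domination by a weighted series is classical \citep{HS49}, and \citet[proof of Theorem~5]{VO18} use it to assemble a possibly infinite density from finite pieces. Obtaining a density from the Riesz theorem is the first step in von Neumann's proof of the Radon-Nikodym theorem \citep[Theorem~6.10]{Rudin87}. Fixing the free factor on a reference event goes back to \citet{Renyi70}. Selecting a first index is a routine device, but we have not seen it used for this theorem.

\appendix

\section{Appendix on measure theory}
\label{sApp}

Apart from monotone convergence, the proof uses the following three facts.

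\subsection{The Riesz theorem}

Every bounded linear functional on the real Hilbert space $L^2(\nu)$ has the form $\phi\mapsto\int\phi f\,d\nu$ for some $f\in L^2(\nu)$ \citep[Theorem~4.12]{Rudin87}. If $\nu$ is finite and $\alpha\le a\nu$, then $\phi\mapsto\int\phi\,d\alpha$ is such a functional, because
\[
\int|\phi|\,d\alpha\le a\int|\phi|\,d\nu\le a\,\nu(\bT)^{1/2}\,\|\phi\|_2 .
\]

\subsection{Comparison of densities}

Let $\nu$ be finite, and let each of the measurable functions $f$ and $g$ be integrable or $[0,\infty]$-valued. If $\int_Cf\,d\nu\le\int_Cg\,d\nu$ for all $C$, then $f\le g$ almost everywhere. Indeed, for rational $r<s$ the set $C=\{g\le r,\ f\ge s\}$ satisfies $s\nu(C)\le r\nu(C)$, so it is null. In particular, a density with respect to $\nu$ is unique almost everywhere, even if it takes the value $\infty$.

\subsection{Increasing sequences}

Let $\rho$ be a strong random measure and let $A_n\uparrow A$, with $A_0=\emptyset$. Outside a countable union of null sets, the numbers $\rho^t(A_n)$ are the partial sums of the series $\sum_k\rho^t(A_k\setminus A_{k-1})=\rho^t(A)$. Hence $\rho^t(A_n)\uparrow\rho^t(A)$ for almost all $t$.

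\end{document}
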